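# The Exact Tightness Hierarchy of Linear Bound Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyu et al. (CVPR 2021) proved a chain of tightness inequalities among IBP, LBP, CROWN-IBP, CROWN-LBP and CROWN, for ReLU networks with their tight bounding lines. We extend this theorem to every order of composing layerwise linear bounds and to every continuous activation, and we prove converses. A method is encoded by a triangular array of integers. On ReLU networks it is always at least as tight as IBP if and only if the columns of its array are nondecreasing. Such a method is always at least as tight as another if and only if its array is entrywise at least as large. In particular, Relaxed-CROWN, which was designed to interpolate between LBP and CROWN, can be looser than IBP. For each continuous activation we give a formula for the tightest bounding lines under which the hierarchy holds. Finally, under the Strong Exponential Time Hypothesis, no sound algorithm that is strongly subquadratic in depth and polynomial in width can always match CROWN.

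## 1. Introduction

To certify a neural network, one has to bound its outputs over a set of perturbed inputs. Interval bound propagation (IBP) [2] does this in one forward pass. CROWN [3] encloses each activation between two lines and substitutes these lines backwards, at a cost quadratic in depth. Between the two lie CROWN-IBP [4], the forward method LBP, and CROWN-LBP [1].

More computation does not always give better bounds. With its default lines, CROWN can be much looser than IBP [4]. Lyu et al. [1, Theorem 2] showed that a different choice of ReLU lines, the *tight strategy*, restores the expected order:

$$
\text{IBP}\ \preceq\ \{\text{LBP},\ \text{CROWN-IBP}\}\ \preceq\ \text{CROWN-LBP}\ \preceq\ \text{CROWN}. \tag{1}
$$

Here $S\preceq T$ means that, for every network and input set, the output intervals of $T$ are contained in those of $S$.

Layerwise bounds can be composed in exponentially many orders, and (1) covers five of them. It does not cover block summaries [9]. Nor does it cover Relaxed-CROWN-$v$ [1], which substitutes back $v$ layers and then reuses stored bounds. One might expect all these methods to fit into (1), but this is false. Our contributions are the following.

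1. We determine exactly which composition orders are always at least as tight as IBP, and exactly how they compare (Theorem 1). They form a lattice of exponential size, and (1) is a special case.
2. We show that Relaxed-CROWN-$v$ can be looser than IBP for every intermediate $v$, even with the tight strategy. Aligning its stopping layers restores the guarantee at the same order of cost (Corollary 2).
3. For every continuous activation, monotone or not, we characterize the bounding lines for which the hierarchy holds and find the tightest ones (Theorem 3).
4. We prove conditional lower bounds on the time any sound algorithm needs to match CROWN or the aligned methods (Theorem 4).

## 2. Background and Related Work

**Networks.** An $m$-layer network computes

$$
z^{(k)}=Z_k(a^{(k-1)}),\qquad Z_k(y)=W^{(k)}y+b^{(k)},\qquad a^{(k)}=\sigma(z^{(k)}).
$$

The input $a^{(0)}=x$ ranges over a nonempty compact set $X$, such as an $\ell_p$ ball, and the output is $z^{(m)}$. Each neuron may have its own continuous activation. Vector inequalities are entrywise.

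**Interval bound propagation.** IBP bounds each coordinate of $z^{(1)}$ exactly. It then alternates two steps: take the exact range of each activation on its interval, and bound the next affine layer over the resulting box.

**Bounding lines.** A *strategy* $h$ for $\sigma$ assigns to each interval $I=[l,u]$ two affine functions with $h_I^L\le\sigma\le h_I^U$ on $I$. The tight strategy for ReLU is

$$
(h_I^L(z),h_I^U(z))=\begin{cases}(0,\ 0)&u\le 0\quad\text{(dead)},\\ (z,\ z)&l\ge 0,\ u>0\quad\text{(alive)},\\ \big(0,\ u\tfrac{z-l}{u-l}\big)&l<0<u\quad\text{(unstable)}.\end{cases}
$$

We use the following properties of strategies.

- $h$ is *range-preserving* if $\min_I\sigma\le h_I^L$ and $h_I^U\le\max_I\sigma$ on every $I$.
- $g$ *refines* $h$ if $h_I^L\le g_J^L$ and $g_J^U\le h_I^U$ on $J$ whenever $J\subseteq I$.
- $h$ is *inclusion-monotone* if it refines itself.
- $h$ is *admissible* if it is range-preserving and inclusion-monotone.

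The tight strategy is admissible. Inclusion monotonicity is a classical notion of interval analysis [13], and range preservation underlies the min-range approximations of affine arithmetic [14].

**Comparisons of bounding methods.** The closest result is (1). It builds on Lyu et al. [5], who showed that tighter lines give tighter CROWN bounds. That paper and Salman et al. [6] interpret a backward pass as solving a linear program. Lemma B below adapts this idea to arbitrary composition orders.

Forward and backward modes are combined in [8]. Zhong et al. [9] introduced block summaries and bounded back-substitution and evaluated them experimentally. Tang [10, Proposition 3.5] showed that a longer backward pass can be worse when parallel lines are used. Those lines are not range-preserving, whereas our counterexamples use admissible lines.

Other work intersects several bounds [7, 9, 10], optimizes the slopes [11], or changes the enclosing sets [16]. Our classification concerns propagation with one pair of lines per neuron and one composition order per layer, which is the setting of (1). Our time lower bound applies to all sound algorithms.

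## 3. Bracketed CROWN

**Composition orders.** Let $H_j$ denote the one-layer bounds

$$
h^{(j)L}(Z_j(a^{(j-1)}))\le a^{(j)}\le h^{(j)U}(Z_j(a^{(j-1)})).
$$

Bounding $z^{(k)}$ amounts to evaluating the product $Z_k\cdot H_{k-1}\cdots H_1\cdot X$, where multiplication is substitution. This product is not associative. CROWN evaluates it from the left, and IBP from the right.

We use the bracket vectors of Huang and Tamari [12]. Count $X$ as factor $0$, and let the largest bracket with leftmost factor $H_j$ end at factor $\pi_j+1$. Bracketings then correspond bijectively to integer vectors $\pi=(\pi_1,\dots,\pi_{k-1})$ with $-1\le\pi_j<j$ and

$$
\pi_j<t<j\quad\Longrightarrow\quad\pi_t\ge\pi_j, \tag{2}
$$

where $\pi_0=-1$. We call such a vector a *row*. It says that $a^{(j)}$ is bounded by affine functions of $a^{(\pi_j)}$, or by constants if $\pi_j=-1$.

The *path* of $j$ is $A(j)=\{j,\pi_j,\pi_{\pi_j},\dots\}$, stopped before $-1$, and $A(-1)=\emptyset$. By (2), the path of $j-1$ cannot jump over $\pi_j$. Hence $\pi_j\in A(j-1)\cup\{-1\}$.

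**Evaluating a row.** For $j=1,\dots,k-1$ we construct a *summary* $(L_j,U_j)$. This is a pair of affine maps of $a^{(\pi_j)}$, constant if $\pi_j=-1$.

*Lower substitution at $c\ge1$* replaces $f(a^{(c)})=\lambda^\top a^{(c)}+\mu$ by

$$
\max(\lambda,0)^\top L_c+\min(\lambda,0)^\top U_c+\mu .
$$

At $c=0$ it replaces $f$ by $\min_X f$. *Upper substitution* exchanges $L_c$ with $U_c$ and uses $\max_X f$.

- Each coordinate of $L_j$ is obtained from the corresponding coordinate of $h^{(j)L}\circ Z_j$ by lower substitution at the elements $c>\pi_j$ of $A(j-1)$, in decreasing order. The map $U_j$ is obtained likewise from $h^{(j)U}\circ Z_j$ by upper substitution.
- The box $I^{(k)}=[l^{(k)},u^{(k)}]$ is obtained from $Z_k$ by lower and upper substitution at all elements of $A(k-1)$.

**Schemes.** A *scheme* is an array $S=(S_{k,j})_{1\le j<k\le m}$ with one row for each layer $k$. For $k=1,\dots,m$, it evaluates row $k$ to obtain $I_S^{(k)}$ and then chooses the lines of layer $k$ on that box. Row $1$ is empty.

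| Method | $S_{k,j}$ for $k<m$ | $S_{m,j}$ |
|---|---|---|
| IBP (with range-preserving lines) | $-1$ | $-1$ |
| CROWN-IBP (with range-preserving lines) | $-1$ | $j-1$ |
| LBP | $0$ | $0$ |
| CROWN-LBP | $0$ | $j-1$ |
| CROWN | $j-1$ | $j-1$ |
| Relaxed-CROWN-$v$ | $0$ if $v\mid k-j$, otherwise $j-1$ | same rule |
| Block-$v$ | $0$ if $v\mid j$, otherwise $j-1$ | same rule |

Block-$v$ stores a summary in terms of the input at every $v$-th layer, in the spirit of [9]. Each summary is computed once, so it uses $O(mv)$ substitutions, as does Relaxed-CROWN-$v$. Appendix A.1 verifies the table and shows that every scheme is sound.

## 4. Relationship of the Bracketed Methods

Raising an entry of a row postpones a substitution and allows more terms to cancel. This alone does not guarantee a better bound. The lines of layer $k$ are valid only on $I^{(k)}$, and a later row that cancels less than row $k$ may evaluate them outside that box.

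We call a scheme $T$ **coherent** if its columns are nondecreasing:

$$
T_{k,j}\le T_{k+1,j}\qquad(1\le j<k<m).
$$

**Theorem 1.** *Let $S$ and $T$ be schemes for $m$ layers.*

**(a)** *Suppose that $T$ is coherent, that $T\ge S$ entrywise, and that at each neuron the strategy used by $T$ refines the one used by $S$. Then, for every network and input set,*

$$
l_S^{(k)}\le l_T^{(k)}\le u_T^{(k)}\le u_S^{(k)}\qquad(k=1,\dots,m).
$$

*For ReLU networks with the tight strategy, the following converses hold.*

**(b)** *If $T\succeq S$, then $T\ge S$ entrywise.*

**(c)** *If $T\succeq\mathrm{IBP}$, then $T$ is coherent.*

*Thus $T\succeq\mathrm{IBP}$ exactly when $T$ is coherent, and in that case $T\succeq S$ exactly when $T\ge S$.*

The proof is in Appendices A.2 and A.3. Part (a) does not require $S$ to be coherent. The first five schemes in the table are coherent, so comparing their entries gives (1).

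The counterexamples behind (b) and (c) have one input and width two. In each, the comparison method certifies $z^{(m)}\le0$ and $T$ does not. Scaling the output makes the gap arbitrarily large.

**Corollary 2.** *Consider ReLU networks with the tight strategy.*

1. *The schemes $T\succeq\mathrm{IBP}$ form a lattice with at least $\frac1{m+1}\binom{2m}{m}$ elements. Its join is the entrywise maximum. In particular, CROWN-LBP is the join of LBP and CROWN-IBP.*
2. *For $2\le v\le m-2$, Relaxed-CROWN-$v$ can be looser than IBP. For $1\le v<w\le m-2$, Relaxed-CROWN-$v$ and Relaxed-CROWN-$w$ are incomparable.*
3. *Block-$v\succeq\mathrm{LBP}$ for every $v$. For $2\le w\le m-1$, Block-$w\succeq$ Block-$v$ if and only if $v$ divides $w$.*

**An example.** Let $x\in[-1,1]$ and consider the ReLU network

$$
z^{(1)}=x,\qquad z^{(2)}_1=z^{(2)}_2=a^{(1)}+1,\qquad z^{(3)}=a^{(2)}_1-a^{(2)}_2+\tfrac12,\qquad z^{(4)}=a^{(3)}.
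$$

IBP gives the lower bound $0$ on the output. Relaxed-CROWN-2 finds that $z^{(3)}=\frac12$, so it treats the third ReLU as the identity. When it bounds the output, however, it stops at layer 2 and inserts $1\le z_i^{(2)}\le1+\frac{x+1}2$. The cancellation is lost, and its lower bound is $-\frac12$.

## 5. Bounding Lines for General Activations

Theorem 1(a) gives the hierarchy for any admissible strategy. We now show that admissibility is necessary and that every continuous activation has a best admissible strategy.

**The secant strategy.** Write $D(a,b)=\frac{\sigma(b)-\sigma(a)}{b-a}$. For $I=[l,u]$ with $l<u$, let $g_I^L$ be the line with endpoint values

$$
\begin{aligned}
g_I^L(l)&=\inf_{l\le a<b\le u}\big[\sigma(a)+(a-l)\max\{-D(a,b),0\}\big],\\
g_I^L(u)&=\inf_{l\le a<b\le u}\big[\sigma(b)+(u-b)\max\{D(a,b),0\}\big].
\end{aligned} \tag{3}
$$

The upper line $g_I^U$ is the negative of the lower line for $-\sigma$. If $l=u$, any lines through $(l,\sigma(l))$ may be used.

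**Theorem 3.** *Let $\sigma:\mathbb R\to\mathbb R$ be continuous.*

**(a)** *The secant strategy is admissible and refines every admissible strategy for $\sigma$.*

**(b)** *Let $h$ be any strategy for $\sigma$. Consider networks built from $\sigma$-neurons using $h$ and ReLU neurons using the tight strategy. Then (1) holds on all these networks if and only if $h$ is admissible.*

The proof is in Appendix A.4. By Theorem 1(a) with $S=T$, every coherent scheme obtains its tightest bounds, among admissible strategies, from (3).

**Special cases.** For ReLU, (3) gives the tight strategy. It applies equally to the ParamRamp activation of [1] and to non-monotone activations such as GELU and SiLU.

If $\sigma$ is continuously differentiable, (3) becomes

$$
g_I^L(e)=\min_{t\in I}\ \max\{\sigma(t),\ \sigma(t)+\sigma'(t)(e-t)\},\qquad e\in\{l,u\}. \tag{4}
$$

For sigmoid and tanh, the lower line passes through $(l,\sigma(l))$ with slope $\min\{\sigma'(l),D(l,u)\}$. The upper line passes through $(u,\sigma(u))$ with slope $\min\{\sigma'(u),D(l,u)\}$. DeepPoly [7] already anchors its lines for these activations at the same two points.

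If $|\sigma''|\le M$ on $I$, Taylor's theorem and (4) show that both lines are within $M(u-l)^2$ of $\sigma$. The guarantee is therefore compatible with second-order accuracy.

## 6. The Cost of Tightness

Block-$v$ uses $mv\cdot\mathrm{poly}(n)$ arithmetic operations at width $n$, and Block-$m$ is CROWN. The next theorem says that no other algorithm reaches the same tightness with a smaller exponent of $m$. It assumes the Strong Exponential Time Hypothesis (SETH).

**Theorem 4.** *Assume SETH, and fix a rational $\gamma\in(0,1]$ and $\delta>0$. No algorithm, given an $m$-layer scalar-output ReLU network of width $n$ and an $\ell_\infty$ ball $X$, computes in time $m^{1+\gamma-\delta}\mathrm{poly}(n)$ a number $\bar u$ with*

$$
\max_X z^{(m)}\ \le\ \bar u\ \le\ u^{(m)}_{\text{Block-}\lfloor m^\gamma\rfloor}.
$$

*Here Block-$\lfloor m^\gamma\rfloor$ uses the tight strategy. The statement holds even when all weights and biases are multiples of $\frac12$ of size $O(n)$.*

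The proof is in Appendix A.5. The case $\gamma=1$ shows that reaching the top of (1) requires essentially quadratic time in depth.

## 7. Conclusion

The five-method comparison of Lyu et al. is part of an exact hierarchy. Coherence decides which composition orders are always at least as tight as IBP, entrywise comparison orders them, and admissibility decides which lines may be used. For two incoherent schemes, Theorem 1(b) gives a necessary condition for dominance, but we do not give a full criterion. All our comparisons are worst-case statements, and we make no empirical claims about trained networks.

## Appendix A. Proofs

### A.1. Soundness and the table of schemes

**Lemma A.** *Fix a row for layer $k$. If $y_0\in X$ and $y_0,\dots,y_{k-1}$ satisfy $H_1,\dots,H_{k-1}$, then $Z_k(y_{k-1})\in I^{(k)}$.*

*Proof.* If $L_c(y_{\pi_c})\le y_c\le U_c(y_{\pi_c})$, then lower substitution at $c$ cannot increase the value of a function at $y$, and upper substitution cannot decrease it. The same holds at $c=0$. By induction on $j$, the sequence satisfies every summary. Applying the same observation to $Z_k$ gives the claim. ∎

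By induction on $k$, the true activations satisfy these hypotheses. Hence every scheme is sound and its intervals are nonempty.

For range-preserving lines, $\min_I h_I^L=\min_I\sigma$ and $\max_I h_I^U=\max_I\sigma$. When all entries are $-1$, each summary is therefore the exact activation range on the current interval. This is IBP. In the row $\pi_j=j-1$, each summary is $H_j$ itself, which gives a full backward pass.

LBP and Relaxed-CROWN in [1] store bounds on $z^{(j)}$ rather than $a^{(j)}$. Substitution commutes with adding constants and with multiplication by nonnegative scalars, while a negative scalar exchanges lower and upper substitution. Substituting a summary of $a^{(j)}$ is thus the same as passing through its lines and inserting the corresponding bounds on $z^{(j)}$. In the array for Relaxed-CROWN-$v$, row $j$ is a prefix of row $k$ whenever $v\mid k-j$, so these are exactly the stored bounds. This verifies the table.

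### A.2. Proof of Theorem 1(a)

For any row $\pi$ and $0\le c\le j$,

$$
c\in A_\pi(j)\iff \pi_t\ge c\ \text{ for all } t\in(c,j]. \tag{5}
$$

If the right side holds, the path of $j$ cannot jump over $c$. Conversely, suppose $c\in A_\pi(j)$. Each $t\in(c,j]$ lies in $(\pi_e,e]$ for some $e$ on the path with $\pi_e\ge c$, and (2) gives $\pi_t\ge\pi_e$.

By (5), $\rho\le\pi$ implies $A_\rho(j)\subseteq A_\pi(j)$.

Fix a row $\pi$ and lines. A *state at $j$* is a tuple $(y_c)_{c\in A(j)}$ such that $y_0\in X$ if $0\in A(j)$, and

$$
L_c(y_{\pi_c})\le y_c\le U_c(y_{\pi_c})\qquad(c\in A(j),\ c\ge1).
$$

An argument with index $-1$ is ignored. The only state at $-1$ is the empty tuple. States at $j$ depend only on the entries and lines up to layer $j$.

Call layer $c\ge1$ *proper* if $L_c(y_{\pi_c})\le U_c(y_{\pi_c})$ for every state $y$ at $\pi_c$.

**Lemma B.** *Let $i\in A(j)\cup\{-1\}$. Let $f$ be a scalar affine function of $a^{(j)}$, and let $f^-$ result from lower substitution at all $c\in A(j)$ with $c>i$.*

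1. *Every state $y$ at $j$ satisfies $f^-(y_i)\le f(y_j)$.*
2. *If layers $1,\dots,j$ are proper, every state at $i$ extends to a state at $j$ for which equality holds.*

*The symmetric statements hold for upper substitution.*

*Proof.* No lower substitution increases the value at a state, which proves part 1.

For part 2, visit the substituted indices in increasing order. At $c=0$, choose a minimizer over $X$ of the function being substituted. At $c\ge1$, set each coordinate of $y_c$ equal to the coordinate of $L_c(y_{\pi_c})$ or $U_c(y_{\pi_c})$ that the substitution used. Properness ensures that this gives a state. Every substitution is then an equality. ∎

**Lemma C.** *Let $\pi\ge\rho$ be rows for layer $k$, evaluated with lines $g$ and $h$ respectively. Suppose that for every $1\le j<k$ and every $\pi$-state $y$ at $j-1$, the vector $z=Z_j(y_{j-1})$ satisfies*

$$
h^{(j)L}(z)\le g^{(j)L}(z)\le g^{(j)U}(z)\le h^{(j)U}(z). \tag{6}
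$$

*Then $Z_k(y_{k-1})\in I_\rho^{(k)}$ for every $\pi$-state $y$ at $k-1$, and $I_\pi^{(k)}\subseteq I_\rho^{(k)}$.*

*Proof.* We show by induction on $j<k$ that layers $1,\dots,j$ are proper for $\pi$, and that every $\pi$-state at $j$ restricts to a $\rho$-state on $A_\rho(j)$. The case $j=0$ is immediate.

Let $j\ge1$ and $i=\pi_j$. Fix a $\pi$-state $w$ at $i$ and a coordinate $r$. By Lemma B(2), $w$ extends to a $\pi$-state $y$ at $j-1$ such that

$$
L_j^\pi(w_i)_r=g^{(j)L}(z)_r,\qquad z=Z_j(y_{j-1}).
$$

By (6) and Lemma B(1), this value is at most $g^{(j)U}(z)_r\le U_j^\pi(w_i)_r$. So layer $j$ is proper.

By induction, $y$ restricts to a $\rho$-state at $j-1$. Lemma B(1) for $\rho$, together with (6), gives

$$
L_j^\rho(y_{\rho_j})_r\le h^{(j)L}(z)_r\le g^{(j)L}(z)_r=L_j^\pi(w_i)_r .
$$

Either $\rho_j=-1$, or $\rho_j\in A_\pi(j)\setminus\{j\}=A_\pi(i)$ and hence $y_{\rho_j}=w_{\rho_j}$. In both cases the left side depends only on $w$. Repeating the argument for each coordinate and for upper bounds yields

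$$
[L_j^\pi(w_i),U_j^\pi(w_i)]\subseteq[L_j^\rho(w_{\rho_j}),U_j^\rho(w_{\rho_j})].
$$

Thus every $\pi$-state at $j$ satisfies the $\rho$-constraint at $j$. The remaining $\rho$-constraints, if any, follow from the induction hypothesis at $\rho_j$. This completes the induction.

The first conclusion now follows from Lemma B(1) for $\rho$ with $i=-1$. By Lemma B(2), each endpoint of each coordinate of $I_\pi^{(k)}$ is attained at a $\pi$-state. This gives the second conclusion. ∎

*Proof of Theorem 1(a).* We prove two statements together by induction on $k$.

- $(P_k)$: $I_T^{(k)}\subseteq I_S^{(k)}$.
- $(Q_k)$: for $k\le K\le m$, every state $y$ at $k-1$ for row $K$ of $T$ satisfies $Z_k(y_{k-1})\in I_T^{(k)}$.

Both hold for $k=1$. Assume that they hold at all $j<k$.

Let $\pi$ consist of the first $k-1$ entries of row $K$ of $T$, and let $\rho$ be row $k$ of $T$. Give both rows the lines of $T$. Coherence gives $\pi\ge\rho$. By $(Q_j)$, each $z$ in (6) belongs to $I_T^{(j)}$, where the lower line is below the upper line. So Lemma C applies and proves $(Q_k)$.

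Next let $\pi$ and $\rho$ be row $k$ of $T$ and of $S$, each with its own lines. By $(Q_j)$ and $(P_j)$, each $z$ in (6) belongs to $I_T^{(j)}\subseteq I_S^{(j)}$. Refinement gives (6), and Lemma C proves $(P_k)$. ∎

### A.3. Proof of Theorem 1(b), (c) and Corollary 2

**Wires.** A *wire* is a neuron whose activation and two lines are the identity. Wires can be implemented by ReLU neurons. Given finitely many schemes, choose $M$ such that $l+M>0$ for every lower bound $l$ they assign to a wire. Replace each wire by $\mathrm{relu}(z+M)$ and subtract $M$ in the next layer. By induction on layers, all the new neurons are alive, so the bounds are unchanged apart from these shifts.

**A test network.** Fix $0\le s<j$ and $X=[-1,1]$.

- If $s\ge1$, layers $1,\dots,s-1$ each have one wire carrying $x$. Layer $s$ has one ReLU neuron with output $\xi=\mathrm{relu}(x)$. If $s=0$, put $\xi=(x+1)/2$.
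- Layers $s+1,\dots,j-1$ each have one wire carrying $\xi$.
- Layer $j$ has two wires, each carrying $\xi$.
- Each later layer has one wire carrying their difference $d$. Its true value is $0$.

**Lemma D.** *A row $\pi$ for a layer $k>j$ gives $d$ the interval $\{0\}$ if $\pi_j\ge s$, and $[-1,1]$ if $\pi_j<s$.*

*Proof.* We compute the summaries by induction on the layer $t$, using (2). A summary is *exact* if its two maps agree.

For $t<s$, the summary is exact if $\pi_t\ge0$ and is $[-1,1]$ otherwise. Hence every scheme gives the ReLU neuron, if present, the interval $[-1,1]$ and the lines $0$ and $(z+1)/2$.

A neuron holding $\xi$ in a layer $t\le j$ then has:

- an exact summary if $\pi_t\ge s$;
- the summary $[0,(y+1)/2]$ if $0\le\pi_t<s$, where $y$ is the copy of $x$ in layer $\pi_t$;
- the summary $[0,1]$ if $\pi_t=-1$.

Substitution at $j$ turns $d$ into $\pm\Delta$, where $\Delta$ is the common width of the two summaries in layer $j$. A wire in a layer $t>j$ has an exact summary if $\pi_t\ge j$. Otherwise (2) gives $\pi_t\le\pi_j$.

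If $\pi_j\ge s$, then $\Delta=0$. The summaries with $\pi_t<j<t$ and the final interval are therefore zero.

If $\pi_j<s$, those summaries are $\pm(y+1)/2$ when $\pi_t\ge0$, and $\pm1$ when $\pi_t=-1$. Completing the substitutions gives $[-1,1]$. ∎

**Lemma E.** *Let $0\le s<j<k\le m$ and $T_{k,j}<s$. Suppose that either*

1. *$S_{k,j}\ge s$, or*
2. *$S_{k',j}<s\le T_{k',j}$ for some $k'$ with $j<k'<k$.*

*Then some $m$-layer ReLU network with one input and width two has $u_S^{(m)}\le0$ and $u_T^{(m)}\ge\frac18$.*

*Proof.* Start from the test network.

In case 1, set $z^{(k)}=d-\frac12$. Lemma D gives $u_S^{(k)}=-\frac12$ and $I_T^{(k)}=[-\frac32,\frac12]$. The true value of $z^{(k)}$ is $-\frac12$.

In case 2, replace the wire in layer $k'$ by $e=\mathrm{relu}(d+\frac12)$. Carry $e$ forward and set $z^{(k)}=-e-\frac14$. By Lemma D, $S$ gives the new neuron the interval $[-\frac12,\frac32]$. Its lower line is $0$, so $u_S^{(k)}=-\frac14$. The scheme $T$ gives it the interval $\{\frac12\}$ and treats it as a wire. Lemma D for row $k$ then gives $I_T^{(k)}=[-\frac74,\frac14]$. The true value of $z^{(k)}$ is $-\frac34$.

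If $k=m$, we are done. Otherwise apply ReLU to $z^{(k)}$ and carry the result to the output. For $S$ this neuron is dead, so $u_S^{(m)}=0$. For $T$, its upper line at the true pre-activation has value $\frac14$ in case 1 and $\frac18$ in case 2. Take the true activations through layer $k-1$, followed by this value in every remaining hidden layer. This sequence satisfies all the one-layer bounds of $T$, so Lemma A gives $u_T^{(m)}\ge\frac18$. ∎

*Proof of Theorem 1(b), (c).* If $T_{k,j}<S_{k,j}$, apply case 1 with $s=S_{k,j}$. If $T_{k'+1,j}<T_{k',j}$, apply case 2 with $k=k'+1$, $s=T_{k',j}$ and $S=\mathrm{IBP}$. The equivalences in the theorem follow by combining these statements with (a). ∎

*Proof of Corollary 2.* The entrywise maximum preserves both (2) and coherence. The coherent schemes thus form a finite join-semilattice with least element IBP, and hence a lattice. Every bracketing of $m+1$ factors gives a distinct scheme with constant columns, which proves the Catalan lower bound. The stated join can be read from the table.

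Write $R^v$ for Relaxed-CROWN-$v$. For $2\le v\le m-2$ we have $R^v_{3,2}=1$ and $R^v_{v+2,2}=0$, so $R^v$ is incoherent. For $1\le v<w\le m-2$,

$$
R^v_{v+2,2}=0,\qquad R^w_{v+2,2}=1,\qquad R^w_{w+2,2}=0 .
$$

Use Lemma E with $s=1$ and $j=2$. Case 1 with $k=v+2$ gives $R^v\not\succeq R^w$. Case 2 with $k'=v+2$ and $k=w+2$ gives $R^w\not\succeq R^v$.

Finally, block schemes have constant, nonnegative columns. Block-$w$ is entrywise at least Block-$v$ exactly when every multiple of $w$ in $[2,m-1]$ is a multiple of $v$. For $2\le w\le m-1$, this is equivalent to $v\mid w$. ∎

### A.4. Proof of Theorem 3

It suffices to treat lower lines. Statements about the left endpoint follow from those about the right endpoint by the reflection $z\mapsto-z$.

**Validity and range preservation.** Let $l<u$ and $\mu=\min_I\sigma$. Both values in (3) are at least $\mu$, so $g_I^L\ge\mu$ on $I$.

If some minimizer $t$ satisfies $t>l$, the choice $(a,b)=(l,t)$ shows that $g_I^L(u)=\mu$. Likewise, a minimizer $t<u$ gives $g_I^L(l)=\mu$. If both endpoint values equal $\mu$, the line is valid.

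Otherwise, by reflection, we may assume that $g_I^L(u)>\mu$. Then $l$ is the only minimizer and $g_I^L(l)=\sigma(l)$. For $t\in(l,u]$ we have $D(l,t)>0$, and the choice $(a,b)=(l,t)$ gives

$$
g_I^L(u)\le\sigma(l)+(u-l)D(l,t).
$$

The slope of $g_I^L$ is therefore at most $D(l,t)$, so $g_I^L(t)\le\sigma(t)$.

**Inclusion monotonicity.** Let $J=[l',u']\subseteq I$. If $l'=u'$, the claim follows from validity. Otherwise take $l'\le a<b\le u'$. The affine function

$$
z\longmapsto\sigma(b)+(z-b)\max\{D(a,b),0\}
$$

is at least $g_I^L$ at $z=b$ by validity, and at $z=u$ by (3). Hence it is at least $g_I^L$ at $u'\in[b,u]$. Taking the infimum over $a,b$ gives $g_J^L(u')\ge g_I^L(u')$. The same inequality holds at $l'$ by reflection, and therefore throughout $J$.

**Optimality.** Let $h$ be admissible, take $l\le a<b\le u$, and put $J=[a,u]$. Inclusion monotonicity gives $h_I^L(u)\le h_J^L(u)$.

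If $h_J^L$ has nonpositive slope, then $h_J^L(u)\le h_J^L(b)\le\sigma(b)$.

If its slope is positive, then for every $t\in(a,u]$,

$$
\sigma(t)\ge h_J^L(t)>h_J^L(a)\ge\min_J\sigma .
$$

So $a$ is the minimizer and $h_J^L(a)=\sigma(a)$. Since $h_J^L(b)\le\sigma(b)$, the slope is at most $D(a,b)$. This gives $h_J^L(u)\le\sigma(b)+(u-b)D(a,b)$.

In both cases $h_I^L(u)$ is at most the expression in (3). Taking the infimum and reflecting shows that $h_I^L\le g_I^L$ on every $I$. Together with inclusion monotonicity, this proves (a).

**Necessity of admissibility.** Sufficiency in (b) follows from Theorem 1(a). Suppose conversely that (1) holds.

Take a single hidden $\sigma$-neuron whose pre-activation maps $[-1,1]$ onto $I$, and use its activation as the output. LBP returns $[\min_I h_I^L,\max_I h_I^U]$, while IBP returns $[\min_I\sigma,\max_I\sigma]$. Hence $h$ is range-preserving.

Now fix $J=[l',u']\subseteq I=[l,u]$ and an endpoint $t_0$ of $J$. Choose $\theta\in\{-1,1\}$ such that $\theta(t-t_0)\ge0$ on $J$. For a constant $K>0$, build the following network on $x\in[-1,1]$.

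1. Layer 1 has two wires $x_1,x_2$, both carrying $x$.
2. Layer 2 has a wire $t$ that maps $x_1$ affinely onto $J$. It also has two ReLU neurons $e_1,e_2$, each with pre-activation $x_1-x_2-1$.
3. Layer 3 has a $\sigma$-neuron with pre-activation $z=t-(l'-l)e_1+(u-u')e_2$, and a wire $w=K(e_1+e_2+\theta(t-t_0))$.
4. The output is $\sigma(z)+w$.

IBP gives each $e_i$ the range $[0,1]$, so it gives $z$ the interval $I$. LBP finds both $e_i$ dead, so it gives $z$ the interval $J$. In either case the lower line of each $e_i$ is $0$.

Consider the final backward pass with lower line $\ell\in\{h_I^L,h_J^L\}$ for $\sigma$. For large $K$, both $e_i$ have positive coefficients and are replaced by $0$. The resulting lower bound is

$$
\min_{t\in J}\big[\ell(t)+K\theta(t-t_0)\big]=\ell(t_0),
$$

provided $K$ also exceeds the absolute slope of $\ell$. Thus CROWN-IBP $\preceq$ CROWN-LBP gives $h_I^L(t_0)\le h_J^L(t_0)$. This holds at both endpoints and hence on $J$. The output $-\sigma(z)+w$ handles upper lines. This proves (b). ∎

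**Derivation of (4).** Let $y$ be the right side of (4) for $e=u$. Letting $a,b\to t$ in (3) gives $g_I^L(u)\le y$.

For the reverse inequality, take $a<b$ in $I$. If $y\le\sigma(b)$, then $y$ is at most the expression in (3). Otherwise $b<u$, because $y\le\sigma(u)$. Define $\phi(t)=\frac{y-\sigma(t)}{u-t}$ on $[l,u)$. Wherever $\phi(t)>0$, the definition of $y$ gives

$$
\phi'(t)=\frac{y-\sigma(t)-\sigma'(t)(u-t)}{(u-t)^2}\le0 .
$$

Since $\phi(b)>0$, it follows that $\phi(a)\ge\phi(b)$. The identity

$$
(u-a)\phi(a)=(u-b)\phi(b)+(b-a)D(a,b)
$$

now gives $D(a,b)\ge\phi(b)$. Hence $y\le\sigma(b)+(u-b)D(a,b)$, as required. ∎

### A.5. Proof of Theorem 4

We use the following result of Williams [15]. Under SETH, for every $\eta>0$, no algorithm decides in time $N^{2-\eta}\mathrm{poly}(d)$ whether two lists $\mathcal A,\mathcal B$ of $N$ vectors in $\{0,1\}^d$ contain $a\in\mathcal A$ and $b\in\mathcal B$ with $\langle a,b\rangle=0$.

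Take such an instance with $d\ge2$. Put $m=16N$, $v=\lfloor m^\gamma\rfloor$ and $p=\lfloor v/4\rfloor$. We may assume that $v\ge4$.

Split $\mathcal A$ into $O(N^{1-\gamma})$ lists of length $p$, repeating vectors if necessary. We build one network on $X=[0,1]^d$ for each such list $\mathcal A'$.

**The network.** There are $\lfloor m/v\rfloor$ complete blocks of layers $tv+1,\dots,tv+v$. Since

$$
p\lfloor m/v\rfloor\ge\frac v8\cdot\frac m{2v}=N,
$$

we can distribute $\mathcal B$ among the blocks, with at most $p$ vectors in each. Wires carry $x$ through all hidden layers. Each block is built as follows.

- Its first $p$ layers each contain one neuron $r_a=\mathrm{relu}(1-\|x-a\|_1)$, for $a\in\mathcal A'$. The pre-activation is affine on $X$ because $a$ is Boolean.
- A set of $d+1$ wires, started afresh in this block, accumulates $\sum_{a\in\mathcal A'}r_a(1,a)$. The sum is complete in layer $p+1$ of the block and is then carried forward.
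- Each vector $b$ assigned to the block receives one of the next $p$ layers. That layer contains a ReLU neuron whose pre-activation, read from the accumulating wires, is
$$
z_b=\sum_{a\in\mathcal A'}\big(1-\langle a,b\rangle\big)r_a-\tfrac12 .
$$

Since $2p+1\le v-1$, all these ReLU neurons precede the last layer of their block. One further wire accumulates $\sum_b\mathrm{relu}(z_b)$ over all blocks, and this sum is the output. The width is $O(d)$.

**If $\mathcal A'\times\mathcal B$ contains an orthogonal pair $(a,b)$.** At $x=a$, the copies of $r_a$ equal $1$ and all other $r_{a'}$ vanish. Hence $z_b\ge\frac12$, and soundness forces $\bar u\ge\frac12$.

**If it contains no orthogonal pair.** The pre-activation of each $r_a$ takes both values $1$ and $1-d<0$. The neuron is therefore unstable, and its lower line is $0$.

Within a block, Block-$v$ substitutes one layer at a time. When it bounds $z_b$ from above, it reaches $r_a$ with coefficient $1-\langle a,b\rangle\le0$ and replaces it by $0$. The upper bound on every $z_b$ is thus $-\frac12$. All these neurons are dead, the output bound is $0$, and so $\bar u\le0$.

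**Running time.** IBP gives every wire a nonnegative lower bound. By Theorem 1(a), so does Block-$v$. The wires can therefore be implemented by ReLU neurons with shift $M=1$. All weights and biases are then multiples of $\frac12$ of size $O(d)$, and each network can be written down in time $N\,\mathrm{poly}(d)$.

An algorithm as in Theorem 4 would decide the instance in time

$$
O(N^{1-\gamma})\,\big(N^{1+\gamma-\delta}+N\big)\,\mathrm{poly}(d)=N^{2-\min\{\delta,\gamma\}}\,\mathrm{poly}(d),
$$

contradicting SETH. ∎
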